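# The exact filtering margin of feasible-side modifier adaptation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Real-time optimization; Modifier adaptation; Exponential filtering; Global convergence; Feasible-side convergence

## Abstract

Modifier-adaptation schemes for real-time optimization (RTO) are usually damped by an exponential filter, which may act on the inputs or on the modifiers. This paper determines how each choice affects the feasible-side scheme of Marchetti, Faulwasser and Bonvin, assuming exact plant gradients, linearly independent active constraints and convex upper bounds on the constraints. With $\tau(K)=(2-K)/K$, every cluster point is a KKT point of the plant if

$$\beta\,\tau(K_\Phi)<(\mu+\delta)\,\tau(K_u)+\delta .$$

Here $K_\Phi$ and $K_u$ are the gains on the cost modifier and on the inputs, $\beta$ is an upper bound on the curvature of the cost mismatch, $\mu$ is a lower bound on that of the model cost, and $\delta$ weights the quadratic term. For $\mu\ge0$, the bound cannot be increased if either the constraints or the inputs are unfiltered. Filtering the modifiers therefore reduces the tolerable mismatch, whereas filtering the inputs increases it. Without an input filter, failure already occurs on convex quadratic programs with two inputs. Moreover, for any $\mu>0$, $\beta>0$ and $\delta\ge0$, there is a single such plant on which the unfiltered scheme converges globally, while every sufficiently small common modifier gain sustains an oscillation.

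## 1. Introduction

Real-time optimization drives a plant towards its best steady state by repeatedly solving a model-based problem that is corrected with measurements. In modifier adaptation, the corrections are affine terms, chosen so that every fixed point satisfies the Karush–Kuhn–Tucker (KKT) conditions of the plant [12]. Since full corrections can be too aggressive and are sensitive to noise, one usually filters either the inputs or the modifiers. The two options are commonly presented as alternatives [13,14].

Marchetti et al. [12] gave local convergence conditions for filtered modifiers, and François and Bonvin [6] showed that convex models meet the associated adequacy requirement. Global results rely on an abstract fixed-point condition [5], on trust regions [3], or on projection and step-size rules [4]. Marchetti, Faulwasser and Bonvin [13] added quadratic terms that turn the modified functions into convex upper bounds, in the spirit of inner-approximation methods [1,2,15]. Their scheme keeps all iterates feasible and needs no filter. It is natural to ask whether it also *tolerates* one, and whether it matters where the filter is placed.

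Averaged and delayed gradients have been studied in mathematical programming. Tseng and Yun [16] obtained sufficient step-size bounds that shrink with the delay, and the summation in our convergence proof is of that type. Mairal [11] averaged surrogate functions, Ghadimi et al. [7] averaged gradients and iterates on a single time scale, and Liu et al. [10] handled averaged constraints by moving the iterates on a slower time scale. On the negative side, the heavy-ball method can cycle around a locally stable minimizer [9], and Goujaud et al. [8] constructed such cycles on the roots of unity. We borrow the idea of a rotating orbit from them. To our knowledge, no necessary and sufficient global condition is available for filtered modifier adaptation.

The main contribution of this paper is such a condition for the scheme of [13]. It is sufficient for smooth nonconvex plants and, with the restrictions stated in the abstract, necessary in the worst case. A modifier filter with gain $K$ multiplies the local stability limit of an unconstrained quadratic plant by $(2-K)/K$, but it *divides* the global limit by that factor. For $K=0.2$, the two limits differ by a factor of 81.

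Section 2 states the problem and the assumptions. Section 3 establishes the convergence condition and its exactness. Section 4 shows that neither convexity of the plant nor a very small gain prevents failure. A worked example is given in Section 5, and conclusions in Section 6.

## 2. Preliminaries

### 2.1. Real-time optimization

The plant problem is

$$\min_{u\in\mathcal U}\ \Phi_p(u)\quad\text{s.t.}\quad G_{p,j}(u)\le0,\quad j=1,\dots,n_g, \tag{1}$$

where $\mathcal U\subset\mathbb R^{n_u}$ is a compact box. Its feasible set is denoted by $\mathcal F_p$. The model provides functions $\Phi$ and $G_j$, and the mismatch functions are $e=\Phi_p-\Phi$ and $e_j=G_{p,j}-G_j$. We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, also when $\mathbb R^2$ is identified with $\mathbb C$.

### 2.2. Plant and model assumptions

**Assumption 1** *(Plant properties).* The plant functions are twice continuously differentiable on $\mathcal U$, and $\mathcal F_p\neq\emptyset$. At each feasible point, the gradients of the active constraints, input bounds included, are linearly independent.

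Every Fritz John point is then a KKT point. By Gordan's theorem, a feasible point that is not a KKT point admits a direction along which the cost and all active constraints have negative derivatives.

**Assumption 2** *(Model properties).* The model functions are twice continuously differentiable on $\mathcal U$. The constants $\mu\in\mathbb R$ and $\beta,\delta,\delta_j\ge0$ satisfy $\nu:=\mu+\delta>0$ and, on $\mathcal U$,

$$\nabla^2\Phi\succeq\mu I,\qquad \nabla^2e\preceq\beta I,\qquad \nabla^2G_j\succeq-\delta_jI,\qquad \nabla^2e_j\preceq\delta_jI .$$

**Assumption 3** *(Exact measurements).* The plant values and gradients are available without error at every applied input.

### 2.3. Modifier adaptation with convex upper bounds

For $y,u\in\mathcal U$, let

$$G_j^{\rm U}(y,u)=G_j(u)+e_j(y)+\nabla e_j(y)\cdot(u-y)+\tfrac{\delta_j}{2}|u-y|^2 . \tag{2}$$

By Assumption 2, $G_j^{\rm U}(y,\cdot)$ is convex, lies above $G_{p,j}$, and matches it to first order at $y$. The scheme of [13] minimizes $\Phi(u)+\nabla e(u_k)\cdot u+\frac\delta2|u-u_k|^2$ subject to $G_j^{\rm U}(u_k,u)\le0$. It takes $\delta\ge\beta$, which we allow but do not require.

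## 3. Modifier adaptation with filters

### 3.1. RTO formulation

Given gains $K_u,K_\Phi,K_G\in(0,1]$, consider the scheme

$$u^\star_{k+1}=\arg\min_{u\in\mathcal F_k}\ \Phi(u)+\lambda_k\cdot u+\tfrac\delta2|u-u_k|^2, \tag{3a}$$

$$u_{k+1}=u_k+K_u(u^\star_{k+1}-u_k), \tag{3b}$$

$$\lambda_{k+1}=(1-K_\Phi)\lambda_k+K_\Phi\nabla e(u_{k+1}), \tag{3c}$$

$$\bar G_{j,k+1}=(1-K_G)\bar G_{j,k}+K_G\,G_j^{\rm U}(u_{k+1},\cdot), \tag{3d}$$

where $\mathcal F_k=\{u\in\mathcal U:\bar G_{j,k}(u)\le0\text{ for all }j\}$. It starts from any $u_0\in\mathcal F_p$ and any $\lambda_0$, with $\bar G_{j,0}=G_j^{\rm U}(u_0,\cdot)$. Unit gains and $\lambda_0=\nabla e(u_0)$ give the scheme of [13]. Throughout, we write

$$\Delta_k=u_{k+1}-u_k,\qquad p=1-K_\Phi,\qquad \tau(K)=\frac{2-K}{K},$$

$$A=\nu\,\tau(K_u)+\delta=\frac{2\nu}{K_u}-\mu .$$

**Definition 1** *(Global convergence).* Scheme (3) is globally convergent if, from every such initialization, $\Delta_k\to0$ and all cluster points of $\{u_k\}$ are KKT points of (1).

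The set of cluster points is then connected, so the whole sequence converges if the plant has finitely many KKT points.

**Remark 1** *(Filtering the constraints).* Equation (3d) filters the slope and intercept of an affine correction to $G_j+\frac{\delta_j}2|\cdot|^2$. If one instead filters $e_j(u_k)$ and $\nabla e_j(u_k)$ while moving the expansion point to $u_k$, feasibility can be lost. For example, take $G_p(u)=u-1$, $G=-1$, $\delta_1=0$, $u_0=0$, $K_u=1$ and a cost that decreases steeply in $u$. Then $u_1=1$ and $u_2=2-K_G$. The two conventions coincide for $K_G=1$.

**Lemma 1** (Plant feasibility). *Let Assumptions 1–3 hold. For all gains, scheme (3) is well defined and $u_k\in\mathcal F_k\subseteq\mathcal F_p$ for all $k$.*

**Proof.** Each $\bar G_{j,k}$ is an average of convex upper bounds on $G_{p,j}$. Hence $\mathcal F_k$ is a compact convex subset of $\mathcal F_p$. Clearly $u_0\in\mathcal F_0$. If $u_k\in\mathcal F_k$, then (3a) has a unique solution, and $u_{k+1}\in\mathcal F_k$ by convexity. Therefore

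$$\bar G_{j,k+1}(u_{k+1})=(1-K_G)\bar G_{j,k}(u_{k+1})+K_GG_{p,j}(u_{k+1})\le0 .\qquad\square$$

**Lemma 2** (Decrease of the modified cost). *Under Assumptions 1–3,*

$$\Phi(u_{k+1})+\lambda_k\cdot u_{k+1}\le\Phi(u_k)+\lambda_k\cdot u_k-\tfrac A2|\Delta_k|^2 .$$

**Proof.** The objective $F_k$ of (3a) is $\nu$-strongly convex. Let $d=u^\star_{k+1}-u_k$. Since $u_k\in\mathcal F_k$, we have $F_k(u^\star_{k+1})\le F_k(u_k)-\frac\nu2|d|^2$. Hence

$$\begin{aligned}F_k(u_{k+1})&\le(1-K_u)F_k(u_k)+K_uF_k(u^\star_{k+1})-\tfrac\nu2K_u(1-K_u)|d|^2\\&\le F_k(u_k)-\tfrac\nu2\tau(K_u)|\Delta_k|^2 .\end{aligned}$$

Subtracting $\frac\delta2|\Delta_k|^2$ from both sides gives the claim. □

When $\Phi=\frac\mu2|u|^2$, as in all our examples, $u^\star_{k+1}$ is the projection onto $\mathcal F_k$ of

$$c_k=(\delta u_k-\lambda_k)/\nu . \tag{4}$$

**Lemma 3** (Local stability limit). *Let $\Phi=\frac\mu2|u|^2$ and $e=\frac\beta2|u|^2$, with $\mu\ge0$ and $\beta>0$. Without constraints, scheme (3) is asymptotically stable if and only if $\beta<A\,\tau(K_\Phi)$.*

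**Proof.** With $s=K_u/\nu$, the recursion is

$$u_{k+1}=(1-s\mu)u_k-s\lambda_k,\qquad\lambda_{k+1}=p\lambda_k+K_\Phi\beta u_{k+1}. \tag{5}$$

In each coordinate, its characteristic polynomial $\chi$ satisfies

$$\chi(0)=(1-s\mu)p\in[0,1),\quad\chi(1)=sK_\Phi(\mu+\beta)>0,\quad\chi(-1)=sK_\Phi\big(A\tau(K_\Phi)-\beta\big).$$

The claim follows from Jury's test. □

### 3.2. Feasible-side global convergence

Lemma 3 suggests that lowering $K_\Phi$ helps. In the global condition, the factor $\tau(K_\Phi)$ appears on the other side.

**Theorem 1** (Feasible-side global convergence). *Let Assumptions 1–3 hold, let $K_u,K_\Phi,K_G\in(0,1]$, and suppose that*

$$\beta\,\tau(K_\Phi)\le A,\quad\text{with strict inequality if }K_\Phi=1. \tag{6}$$

*Then all iterates of (3) satisfy the plant constraints, and the scheme is globally convergent.*

**Proof.** Feasibility is given by Lemma 1. Write $K=K_\Phi$, and set $u_k=u_0$ for $k<0$.

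*Step 1: A merit value.* Let $T_k(u)=e(u_k)+\nabla e(u_k)\cdot(u-u_k)$ and

$$\ell_k(u)=\sum_{l\ge0}Kp^l\,T_{k-l}(u)+p^k\big(\lambda_0-\nabla e(u_0)\big)\cdot u . \tag{7}$$

Then $\nabla\ell_k=\lambda_k$ and $\ell_{k+1}=p\ell_k+KT_{k+1}$. The sequence $W_k=\Phi(u_k)+\ell_k(u_k)$ is bounded, because $\mathcal U$ is compact. Since $T_{k+1}(u_{k+1})=e(u_{k+1})$, Lemma 2 gives

$$W_{k+1}\le W_k-\tfrac A2|\Delta_k|^2+K\big[e(u_{k+1})-\ell_k(u_{k+1})\big]. \tag{8}$$

By (7) and $\nabla^2e\preceq\beta I$, there is a constant $C_0$ such that

$$e(u_{k+1})-\ell_k(u_{k+1})\le\frac\beta2\sum_{l\ge1}Kp^{l-1}|u_{k+1}-u_{k+1-l}|^2+C_0p^k . \tag{9}$$

*Step 2: Summation.* Let $D_N=\sum_{k=0}^{N-1}|\Delta_k|^2$ and $E_N=\sum_{k=0}^{N-1}|\Delta_k-\Delta_{k-1}|^2$. The Cauchy–Schwarz inequality yields

$$\sum_{k=0}^{N-1}|u_{k+1}-u_{k+1-l}|^2\le l^2D_N .$$

For $l=2$, the parallelogram identity improves the right-hand side to $4D_N-E_N$. We sum (8), insert (9), and use $K^2\sum_{l\ge1}l^2p^{l-1}=\tau(K)$ to obtain

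$$\big(A-\beta\tau(K)\big)D_N+\beta K^2p\,E_N\le2(W_0-W_N+C_0). \tag{10}$$

*Step 3: The steps vanish.* If the inequality in (6) is strict, then $D_N$ is bounded and $\Delta_k\to0$. Otherwise $\beta>0$ and $p>0$, so $E_N$ is bounded and $\Delta_k-\Delta_{k-1}\to0$. For each fixed $n$, this gives $u_{k+n}-u_k-n\Delta_k\to0$. Thus $\limsup|\Delta_k|\le\operatorname{diam}(\mathcal U)/n$ for every $n$, and again $\Delta_k\to0$.

*Step 4: Cluster points.* Let $u_k\to\bar u$ along a subsequence. Then $u^\star_{k+1}\to\bar u$, and $u_{k-l}\to\bar u$ for each fixed $l$. By (7) and dominated convergence, $\lambda_k\to\nabla e(\bar u)$. Likewise,

$$\bar G_{j,k}=\sum_{l\ge0}K_G(1-K_G)^lG^{\rm U}_j(u_{k-l},\cdot)\to G_j^{\rm U}(\bar u,\cdot)$$

uniformly on $\mathcal U$. The objectives $F_k$ converge uniformly to a function $\bar F$ with $\nabla\bar F(\bar u)=\nabla\Phi_p(\bar u)$.

Suppose that $\bar u$ is not a KKT point. A short step along the direction from Section 2.2 gives $v\in\mathcal U$ with $\bar F(v)<\bar F(\bar u)$ and $G_j^{\rm U}(\bar u,v)<0$ for all $j$. For large $k$ in the subsequence, $v\in\mathcal F_k$ and $F_k(v)<F_k(u^\star_{k+1})$. This contradicts (3a). □

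No monotonic decrease of the plant cost is claimed when $K_\Phi<1$.

**Remark 2** *(Tuning rules).* Let $\delta\ge\beta$, as in [13]. If $\mu\ge0$, then (6) holds whenever $K_\Phi\ge2/3$ or $K_u\le K_\Phi$.

Alternatively, one can center the quadratic term in (3a) at $\hat u_k=p\hat u_{k-1}+K_\Phi u_k$, which amounts to averaging whole surrogates as in [11]. This is scheme (3) for the model cost $\Phi+\frac\delta2|\cdot|^2$, with $(\mu,\beta,\delta)$ replaced by $(\nu,0,0)$. It is therefore globally convergent for all gains.

### 3.3. Exactness of the condition

**Theorem 2** (Exact margin). *Fix $\mu,\beta,\delta\ge0$ with $\nu>0$, fix $K_u,K_\Phi\in(0,1]$, and let $K_G=1$.*

a) *Scheme (3) is globally convergent for all plants and models satisfying Assumptions 1–3 with these constants if and only if (6) holds.*

b) *If (6) fails and $K_\Phi<1$, there is such a plant, with two inputs and one nonconvex constraint, for which (3) has an attracting periodic orbit containing no KKT point.*

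**Proof.** Sufficiency is Theorem 1. If $K_\Phi=1$ and $\beta\ge A$, take $\Phi=\frac\mu2|u|^2$, $e=\frac A2|u|^2$, $n_g=0$ and a box centered at the origin. For small $u_0\ne0$ and $\lambda_0=Au_0$, recursion (5) gives $u_{k+1}=-u_k$. This example does not involve $K_G$. It remains to prove b).

*Step 1: The plant.* Write $\tau=\tau(K_\Phi)>1$. Choose $b\le\beta$ slightly above $A/\tau$, so that

$$b<A\tau,\qquad0<b\tau-A<2(\mu+b). \tag{11}$$

Let $\Phi=\frac\mu2|u|^2$, $e=\frac b2|u|^2$ and $\mathcal U=[-2,2]^2$. For a large integer $m$, put $\theta=2\pi/m$ and $z=\exp(\mathrm i\theta)$. Let $h$ be the convolution of $u\mapsto\max_j z^j\cdot u$ with a radial mollifier of small support. Set $G_p=1-h$, $G=0$ and $\delta_1=0$.

The function $G_p$ is concave, positive at the origin and negative on $\partial\mathcal U$. Its gradient therefore does not vanish where $G_p=0$, and Assumptions 1 and 2 hold.

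*Step 2: A rotating frame.* Suppose that $h(u)=z^k\cdot u$ near $u_k$, so that the constraint in (3a) is $z^k\cdot u\ge1$. Let $x=z^{-k}u_k$ and $y=z^{-k}\lambda_k$. For $(x,y)$ near $(1,b)$, we have $\operatorname{Re}(\delta x-y)<\nu$. By (4), this constraint is active and the input bounds are not. The next values of $(x,y)$ are given by

$$z\,x^+=(1-K_u)x+K_u\Big(1+\frac{\mathrm i}{\nu}\operatorname{Im}(\delta x-y)\Big),\qquad y^+=z^{-1}py+K_\Phi b\,x^+ . \tag{12}$$

This real-affine map depends smoothly on $\theta$. At $\theta=0$, it has the fixed point $(1,b)$. The real parts then evolve with eigenvalues $1-K_u$ and $p$. The imaginary parts follow (5) with $b$ in place of $\beta$, which is stable by (11) and Lemma 3. Hence, for small $\theta$, (12) has an attracting fixed point $(x_\theta,y_\theta)$ that is smooth in $\theta$.

*Step 3: Consistency.* Let $\xi$ and $\omega$ be the derivatives of $\operatorname{Im}x_\theta$ and $\operatorname{Im}y_\theta$ at $\theta=0$. Differentiating the fixed-point equations gives

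$$\frac1{K_u}+\xi=\frac{\delta\xi-\omega}{\nu},\qquad\omega=b\Big(\xi-\frac p{K_\Phi}\Big).$$

Eliminating $\omega$ and using (11), we find

$$\xi+\frac12=\frac{b\tau-A}{2(\mu+b)}\in(0,1).$$

Thus $|\arg x_\theta|<\theta/2$ for large $m$. At $z^kx_\theta$, the maximum defining $h$ is then attained only by $j\equiv k\pmod m$. For a sufficiently narrow mollifier, the supposition of Step 2 holds near these points. Consequently, $(z^kx_\theta,z^ky_\theta)$ is an attracting periodic orbit.

Finally, (12) gives

$$\operatorname{Re}x_\theta-1>\operatorname{Re}(zx_\theta)-1=(1-K_u)(\operatorname{Re}x_\theta-1),$$

so $\operatorname{Re}x_\theta>1$. The orbit is strictly feasible, and $\nabla\Phi_p=(\mu+b)u$ does not vanish on it. It contains no KKT point. □

## 4. Persistent oscillations on convex plants

Theorem 2 uses a nonconvex plant that depends on the gains. This section removes both features when $K_u=1$, which is assumed from here to the end of Section 4.

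### 4.1. A family of plants and models

Let $P$ be a convex polygon with the origin in its interior. Its vertices $x_j$ are indexed cyclically and counterclockwise. Side $j$ has direction $t_j=x_j-x_{j-1}$ and outer unit normal $a_j$. Put $d_j(u)=a_j\cdot(u-x_j)$. Since $a_j\cdot t_{j+1}<0<a_{j+1}\cdot t_j$, we have

$$\mathcal C_j:=\{g:\ g\cdot t_j>0,\ g\cdot t_{j+1}>0\}=\{-\alpha a_j+\alpha'a_{j+1}:\ \alpha,\alpha'>0\}. \tag{13}$$

Take constants $S_j>0$ and a small $\eta>0$, and set $w=\eta/(1+\max_jS_j)$. Let $\psi$ be smooth and convex, with $\psi(t)=\max\{t,0\}$ for $|t|\ge w$. For $\mu\ge0$ and $0<b\le\beta$, define

$$\begin{aligned}\Phi_p&=\tfrac{\mu+b}2|u|^2,&\qquad G_{p,j}&=d_j-\eta,\\ \Phi&=\tfrac\mu2|u|^2,&\qquad G_j&=d_j-\eta+S_j\psi(d_j).\end{aligned} \tag{14}$$

Let $\mathcal U$ contain $\{u:d_j(u)\le\eta\text{ for all }j\}$ in its interior. Assumptions 1 and 2 hold with $\delta_j=0$. The plant is a strictly convex quadratic program whose only KKT point is the origin.

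The next lemma shows that a modified constraint remembers contact with its side of $P$ and holds the iterates near that side for a while.

**Lemma 4** (Constraints with memory). *Define $Z_{j,0}=S_j\psi'(d_j(u_0))$ and*

$$Z_{j,k+1}=(1-K_G)Z_{j,k}+K_GS_j\psi'(d_j(u_{k+1})). \tag{15}$$

*Then $Z_{j,k}\in[0,S_j]$. The constraint $\bar G_{j,k}\le0$ is equivalent to $d_j^-\le d_j(u)\le d_j^+$, with bounds that depend on $k$ and satisfy $w\le d_j^+\le2\eta$. If $Z_{j,k}\le1$, then $d_j^-=-\infty$. Otherwise $-2\eta/(Z_{j,k}-1)\le d_j^-\le-w$.*

**Proof.** We have $0\le\psi'\le1$ and $0\le\psi(t)-t\psi'(t)\le\psi(0)\le w$. Hence (2) and (3d) give

$$\bar G_{j,k}=(1-Z_{j,k})d_j+S_j\psi(d_j)-\eta'$$

for some $\eta'\in[\eta,2\eta]$. This convex function of $d_j$ has the root $\eta'/(1+S_j-Z_{j,k})\in[w,2\eta]$, beyond which it is positive. If $Z_{j,k}\le1$, it is negative on $(-\infty,-w]$. Otherwise it has a second root $-\eta'/(Z_{j,k}-1)\le-w$. □

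We omit the index $k$ of $Z_{j,k}$ when it is clear.

**Lemma 5** (Vertex solutions). *Let $B\subset x_j+\mathcal C_j$ be compact. There are $\rho,C>0$, depending only on $P$ and $B$, with the following property. Suppose that $\eta\le\rho$, $c_k\in B$, $|d_j^-|\le\rho$, and $Z_l\le1$ for $l\notin\{j,j+1\}$. Then*

$$|u_{k+1}-x_j|\le C(\eta+|d_j^-|),$$

*and $\psi'(d_l(u_{k+1}))$ equals $1$ for $l=j+1$ and $0$ otherwise.*

**Proof.** Let $v$ solve $d_j(v)=d_j^-$ and $d_{j+1}(v)=d_{j+1}^+$. It satisfies the stated distance bound. For small $\rho$, we have $c_k-v\in\mathcal C_j$ and $d_l(v)\le-w$ for $l\notin\{j,j+1\}$. Thus $v\in\mathcal F_k$. By (13), $c_k-v$ is a positive combination of the outer normals of two bounds active at $v$. Hence $u_{k+1}=v$. The values of $\psi'$ follow from Lemma 4. □

### 4.2. Oscillations for a given gain

**Theorem 3** (The margin is exact for convex plants). *Let $\mu,\delta\ge0$ with $\nu>0$. Let $K_u=1$, $K_\Phi\in(0,1)$ and $K_G\in(0,1]$, and suppose that $\beta\tau(K_\Phi)>\mu+2\delta$. Then there are a plant and a model of the form (14), and a nonempty open set of initial pairs $(u_0,\lambda_0)$, for which the iterates circle the optimum forever at a distance bounded away from zero.*

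**Proof.** *Step 1: Parameters.* Take $b=\beta$ and $x_j=z^j$, where $z=\exp(\mathrm i\theta)$ and $\theta=2\pi/m$. Note that $|z-p|^2=K_\Phi^2+2p(1-\cos\theta)$. For large $m$, the hypothesis gives

$$\cos\theta>p,\qquad\beta K_\Phi(2-K_\Phi)>(\mu+2\delta)|z-p|^2 . \tag{16}$$

Put $q=1-K_G$. For large $m$, we can also choose a common value $S_j=S$ such that

$$K_GS>1,\qquad q\bar Z\le1,\qquad\text{where }\bar Z=\frac{K_GS}{1-q^m}. \tag{17}$$

*Step 2: The reference orbit.* For $u_k=z^k$, equation (3c) has the periodic solution $\bar\lambda_k=\beta K_\Phi z^{k+1}/(z-p)$. Let $\bar c_k=(\delta z^k-\bar\lambda_k)/\nu$ and

$$g=\nu(\bar c_0-z)=\delta(1-z)-\mu z-\bar\lambda_0 .$$

Direct calculation and (16) give

$$g\cdot t_1=(1-\cos\theta)\left[\frac{\beta K_\Phi(2-K_\Phi)}{|z-p|^2}-\mu-2\delta\right]>0,$$

$$-g\cdot z=\mu+\delta(1-\cos\theta)+\frac{\beta K_\Phi(\cos\theta-p)}{|z-p|^2}>0 .$$

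Since $t_2=t_1-2(1-\cos\theta)z$, we also have $g\cdot t_2>0$. By rotation, $\bar c_k\in x_{k+1}+\mathcal C_{k+1}$ for all $k$.

*Step 3: Invariance.* For a sufficiently large constant $C_1$ and then a sufficiently small $\eta$, we claim that the following conditions propagate from iteration $k$ to iteration $k+1$:

$$\begin{gathered}|u_k-x_k|\le C_1\eta,\qquad|\lambda_k-\bar\lambda_k|\le\beta C_1\eta,\\ Z_{k+1,k}\ge K_GS,\qquad Z_{k+1-l,k}\le q^l\bar Z\quad(0\le l<m).\end{gathered} \tag{18}$$

Indeed, (17) and (18) imply $Z_l\le1$ for $l\ne k+1$. They also give $|d^-_{k+1}|\le2\eta/(K_GS-1)$ and $c_k=\bar c_k+O(\eta)$. Lemma 5, with $j=k+1$, yields the first bound at iteration $k+1$. The second follows from (3c).

By (15), the new value of $Z_{k+2}$ lies between $K_GS$ and $q^m\bar Z+K_GS=\bar Z$. All other $Z_l$ are multiplied by $q$. This proves the claim.

*Step 4: Initialization.* Choose $u_0$ such that

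$$-2\eta<d_0(u_0)<-w,\qquad|d_1(u_0)|<\eta,\qquad K_G\le\psi'(d_1(u_0))\le\bar Z/S .$$

These points are feasible and form a set with nonempty interior. For $\lambda_0$ near $\bar\lambda_0$, (18) holds at $k=0$, and hence for all $k$. □

Adding a linear term to $\Phi$ shifts all $\lambda_k$ by a constant without changing the iterates. The orbits in Theorems 2 and 3 can therefore also be obtained from the customary initialization $\lambda_0=0$.

### 4.3. Oscillations for all small gains

One might still hope that, for each fixed plant, a small enough gain restores convergence. To examine this, let $\mu>0$ and $K_\Phi=K_G=K$. Put $\gamma=b/\mu$ and $y_k=-\lambda_k/\mu$, so that

$$y_{k+1}=py_k-K\gamma u_{k+1},\qquad c_k=\frac{\delta u_k+\mu y_k}{\nu}. \tag{19}$$

By *stage $j$* we mean a run of iterations that starts with $Z_j>1$ and ends as soon as $Z_j\le1$. Its limiting effect on $(y,Z)$ is described by

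$$\Psi_j(y,Z)=\frac1{Z_j}(y,Z)+\Big(1-\frac1{Z_j}\Big)\big(-\gamma x_j,\ S_{j+1}\mathbf 1_{j+1}\big), \tag{20}$$

where $\mathbf 1_{j+1}$ is a coordinate vector. In the next lemma, $P$ and the $S_l$ are fixed, and $o(1)$ denotes quantities that vanish uniformly as $(\eta,K)\to(0,0)$.

**Lemma 6** (One stage). *Let $\Sigma$ be a compact set of pairs $(y,Z)$. Suppose that each pair in $\Sigma$ and its image $(y',Z')=\Psi_j(y,Z)$ satisfy*

$$Z_j>1,\quad Z_{j+1}<1,\quad Z_l\le1\ \ (l\ne j),\quad Z'_{j+1}>1,\quad y,y'\in x_j+\mathcal C_j .$$

*For small $\eta$ and $K$, a stage $j$ started in $\Sigma$ ends at $\Psi_j(y,Z)+o(1)$. Its iterates stay within $o(1)$ of $\partial P$, and at least one is within $o(1)$ of $x_j$.*

**Proof.** Each iteration changes $(y,Z)$ by $O(K)$. By compactness, all strict inequalities in the hypothesis hold with uniform margins.

*Step 1: Approach.* Initially only $Z_j$ exceeds $1$. By Lemma 4, $\mathcal F_k$ contains side $j$ and lies within $O(\eta)$ of it. Hence $u_k$ is within $O(\eta)$ of that side, and $u_{k+1}$ is within $o(1)$ of the projection of $c_k$ onto it. For $u$ on side $j$,

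$$(y-u)\cdot t_j\ge(y-x_j)\cdot t_j>0 .$$

By (19), each iteration either advances a fixed distance along the side or ends within $o(1)$ of $x_j$. In both cases the new point is bounded away from $x_{j-1}$, so only $Z_j$ and $Z_{j+1}$ can increase. This situation persists for any bounded number of iterations. After a bounded number, $u_k=x_j+o(1)$, while $(y,Z)$ has changed by $o(1)$.

*Step 2: Hold.* While $Z_j\ge1+\sqrt\eta$, we have $|d_j^-|\le2\sqrt\eta$. We claim that Lemma 5 applies throughout this period. If it has applied $n$ times, (15) and (19) show that the current pair is

$$p^n(y,Z)+(1-p^n)\big(-\gamma x_j,\ S_{j+1}\mathbf 1_{j+1}\big)+o(1). \tag{21}$$

The errors do not accumulate, since (19) averages them. As the $j$th component of $Z$ still exceeds $1$, the point $y_k$ lies within $o(1)$ of the segment $[y,y']$. Therefore

$$c_k-x_j=\frac\mu\nu(y_k-x_j)+o(1)$$

lies in a fixed compact subset of $\mathcal C_j$, and Lemma 5 applies again. Since $Z_j$ decays geometrically, the period ends with $Z_j=1+o(1)$. At that moment, (21) equals $\Psi_j(y,Z)+o(1)$.

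*Step 3: Release.* During the next $\lceil\sqrt\eta/K\rceil$ iterations, $(y,Z)$ changes by $O(\sqrt\eta+K)$. Hence $Z_{j+1}$ stays uniformly above $1$, and $Z_l$ stays below $1$ for $l\notin\{j,j+1\}$. In particular, $\mathcal F_k$ lies within $O(\eta)$ of side $j+1$.

Suppose that $d_j(u_{k+1})>-w$ at one of these iterations. Then $u_{k+1}=x_j+O(\eta)$ and the lower bound on $d_j$ is inactive. Thus $t_{j+1}$ is a feasible direction for $\mathcal F_k$ at $u_{k+1}$. However, since $u_k\in\mathcal F_k$, (19) gives

$$(c_k-u_{k+1})\cdot t_{j+1}\ge\frac\mu\nu(y'-x_j)\cdot t_{j+1}-o(1)>0 .$$

This contradicts the fact that $u_{k+1}$ is the projection of $c_k$. So $Z_j$ is multiplied by $p$ at each iteration. Because $p^n\le1/(1+nK)$, the stage ends within this period. □

**Theorem 4** (Failure for all small gains). *Let $\mu>0$, $\beta>0$ and $\delta\ge0$. There are a plant and a model of the form (14), a number $K_0>0$ and a nonempty open set $\mathcal O\subset\mathcal F_p$ with the following properties.*

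a) *If $K_\Phi=K_G=1$, scheme (3) is globally convergent for every $K_u\in(0,1]$.*

b) *If $K_u=1$, $K_\Phi=K_G\le K_0$, $u_0\in\mathcal O$ and $\lambda_0=\nabla e(u_0)$, the iterates circle the optimum forever at a distance bounded away from zero.*

**Proof.** Choose $\gamma\in(0,1)$ with $b=\gamma\mu\le\beta$. Since $b<\mu\le A$, part a) follows from Theorem 1 with $b$ in place of $\beta$. For b), we arrange long stages at two opposite vertices and short stages in between.

*Step 1: The polygon.* Let

$$r=\Big(\frac{1-\gamma}{1+\gamma}\Big)^{1/m},\qquad\zeta=r\exp(\mathrm i\pi/m).$$

As $m$ grows, $1-r$ is of order $1/m$, while $1-\cos(\pi/m)$ is of order $1/m^2$. We can thus fix $m\ge3$ with $r<\cos(\pi/m)$. Define $2m$ vertices by

$$x_j=-\gamma+(1+\gamma)\zeta^j\quad(0\le j\le m),\qquad x_{j+m}=-x_j .$$

This is consistent, since $x_0=1$ and $x_m=-1$. Consecutive sides turn left by $\pi/m$, so $P$ is convex and symmetric about the origin.

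For $0\le j<m$, the vectors $t_j$ and $t_{j+1}$ are positive multiples of $\zeta^{j-1}(\zeta-1)$ and $\zeta^j(\zeta-1)$. Their inner products with $-\zeta^j$ have the signs of $\cos(\pi/m)-r$ and $1-r\cos(\pi/m)$, which are both positive. Hence

$$-\gamma\in x_j+\mathcal C_j\quad(0\le j<m),\qquad[-\gamma,\gamma]\subset x_0+\mathcal C_0 .$$

Fix $\rho_0>0$ such that these inclusions also hold for the closed $\rho_0$-neighborhoods of $-\gamma$ and $[-\gamma,\gamma]$. Denote the latter neighborhood by $Y$.

*Step 2: The stage lengths.* For small $\epsilon>0$ and large $\Lambda$, set $S_{j+m}=S_j$ and

$$S_0=\frac{2\Lambda(1+\epsilon)}\epsilon,\qquad S_1=1+\epsilon,\qquad S_j=\frac{(1+\epsilon)^2}\epsilon\quad(2\le j<m).$$

Within the range $0\le Z_l\le S_l$, define

$$\Sigma_0=\{(y,Z):\ y\in Y,\ Z_0\ge\Lambda,\ Z_1\le\tfrac12,\ Z_l\le1\text{ for }l\ne0\}.$$

Let $\Sigma_m$ be the same set with all indices shifted by $m$. We follow $\Sigma_0$ under $\Psi_0,\dots,\Psi_{m-1}$. The constants in $O(1/\Lambda)$ below may depend on $m$ and $\epsilon$, but not on $\Lambda$.

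After $\Psi_0$, we have $y\in Y$ and

$$y=-\gamma+O(1/\Lambda),\quad Z_0=1,\quad Z_1=1+\epsilon+O(1/\Lambda),\quad Z_l\le1/\Lambda\text{ otherwise}.$$

By (20) and induction, each $\Psi_j$ with $1\le j<m$ is applied at $Z_j=1+\epsilon+O(1/\Lambda)$. It moves $y$ by at most $C\epsilon+O(1/\Lambda)$, where $C$ depends only on $P$. The last map produces $Z_m=2\Lambda+O(1)$.

Fix $\epsilon$ with $Cm\epsilon<\rho_0/2$, and then fix $\Lambda$ large. After $\Psi_0$, the point $y$ stays at distance less than $\rho_0$ from $-\gamma$. The hypotheses of Lemma 6 hold at every stage, and the final image lies in $\Sigma_m$. After each $\Psi_j$, all inequalities needed for these conclusions are strict, except for $Z_j\le1$.

*Step 3: The actual iterates.* The inequality $Z_j\le1$ holds at the end of stage $j$ by definition, and the range $0\le Z_l\le S_l$ is invariant. We can therefore apply Lemma 6 successively on small compact neighborhoods of the above images, restricted by these inequalities. We obtain $\eta>0$ and $K_0>0$ such that, for every $K\le K_0$, the scheme carries $\Sigma_0$ into $\Sigma_m$ in $m$ stages.

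By symmetry, the next $m$ stages carry $\Sigma_m$ into $\Sigma_0$. Thus the iterates stay near $\partial P$ and approach each vertex in turn infinitely often.

Finally, let $\mathcal O$ consist of the points near $x_0$ with $w<d_0<\eta$ and $d_l<-w$ for $l\ne0$. For $u_0\in\mathcal O$ and $\lambda_0=\nabla e(u_0)$, we have $y_0=-\gamma u_0\in Y$, $Z_0=S_0$ and $Z_l=0$ otherwise. The scheme therefore starts in $\Sigma_0$. □

## 5. Case study: a quadratic program with sixteen constraints

### 5.1. Comparison of the filters

Consider (14) for the regular polygon with $m=16$, with $\mu=0$, $b=\beta=1$, $S_j=5.5$ and sufficiently small $\eta$. The choice $\delta=1$ meets all requirements of [13]. Let $K_\Phi=K_G=K$.

For $K=0.2$ and $\delta=1$, condition (16) holds because $0.923>0.8$ and $0.36>0.324$. Condition (17) holds because $K_GS=1.1$ and $q\bar Z<0.91$. Table 1 lists the outcomes for several settings. They follow from Theorem 1 and the proof of Theorem 3; no simulation is involved.

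**Table 1.** Limits on the mismatch curvature, whose actual value is $\beta=1$.

| $K_u$ | $K$ | $\delta$ | Local limit $A\tau(K)$ | Global limit $A/\tau(K)$ | Outcome |
|---|---|---|---|---|---|
| 1 | 1 | 1 | 2 | 2 | Converges globally |
| 0.2 | 1 | 1 | 10 | 10 | Converges globally |
| 1 | 0.8 | 1 | 3 | 4/3 | Converges globally |
| 1 | 0.2 | 1 | 18 | 2/9 | Can oscillate forever |
| 0.2 | 0.2 | 1 | 90 | 10/9 | Converges globally |
| 1 | 0.2 | 4.5 | 81 | 1 | Converges globally |

### 5.2. Discussion

In the fourth row, the local limit is nine times that of the unfiltered scheme. Nevertheless, the plant cost can stay near $1/2$ forever, which is almost its largest feasible value. The oscillation of standard modifier adaptation reported in [13] has a different cause, namely a model that is inadequate at the optimum.

Here, the filtered modifier describes the mismatch at earlier operating points. Along a curved path, it can keep predicting a gain from moving forward although the plant cost does not change. Meanwhile, the conservative constraints block the way to the interior. An input filter causes no such error, because the modified cost keeps the correct gradient at the current point.

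The examples are worst cases. The polygons need more sides as $\beta$ approaches the limit, and the model constraints have sharply localized curvature. Violating (6) removes the guarantee, but a given plant may still converge.

## 6. Conclusions

For feasible-side modifier adaptation with exact gradients, the position of the filter determines whether it helps or harms global convergence. Under Assumptions 1–3, any mismatch curvature below $[(\mu+\delta)\tau(K_u)+\delta]/\tau(K_\Phi)$ is tolerated. For $\mu\ge0$, this limit is exact when the constraints or the inputs are unfiltered. Beyond it, a scheme without an input filter can oscillate on a convex quadratic program, and reducing the modifier gain need not help. The guarantee is restored by filtering the inputs sufficiently, by enlarging the quadratic term or, when $\delta\ge\beta$, by filtering the center of that term.

We have not determined whether the limit remains exact when all three gains are below one. The corresponding limit under gradient noise is also left open.
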